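\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\upi}{\underline{\pi}}

\title{\textbf{Exact rates and anomalous limit laws for a Metropolis-within-Gibbs sampler on latent Gaussian models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
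\maketitle

\begin{abstract}
We determine the subgeometric behaviour of a standard deterministic-scan Metropolis-within-Gibbs sampler for latent Gaussian models. The sampler draws the standard deviations of the random effects from their full conditionals and updates the latent coordinates by Random Walk Metropolis with fixed step sizes. Suppose that the $k$th standard deviation has prior density of order $\sigma^{a_k-1}$ at zero and governs more than $a_k+1$ effects, and that the posterior satisfies shape and tail conditions, which we verify for common generalized linear mixed models. Put $\alpha=\min_k a_k$. We show that the worst-case squared $\mathrm L^2$ error over bounded functions has exact order $n^{-\alpha}$. For bounded test functions with a mild continuity property, we find the leading term of the autocovariances. It involves the Bayes factors of the submodels in which one variance vanishes. Ergodic averages of these functions have stable limits if $\alpha<1$ and obey the usual central limit theorem if $\alpha>1$. Half-Cauchy, half-normal and exponential priors all give the critical value $\alpha=1$. In that case, unless an explicit constant vanishes, the usual central limit theorem fails, the correct normalization is $\sqrt{n\log n}$, and batch means intervals with batch length $n^\gamma$, $0<\gamma<1$, are asymptotically valid if and only if $\gamma\geqslant1/2$.
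\end{abstract}

\section{Introduction}

\subsection{Motivation}

The posterior of a hierarchical model with Gaussian random effects has the shape of a funnel \cite{neal}: when a standard deviation $\sigma$ is small, the effects are confined to a neck of width $\sigma$. For a nonconjugate likelihood, the effects are commonly updated one at a time by Random Walk Metropolis (RWM), with step sizes that are frozen after tuning. Samplers for such models are known to stall in the neck \cite{prs,gvhb}. The priors now recommended for $\sigma$ have a positive density at zero \cite{gelman,simpson}, so the neck carries posterior mass proportional to its width, whatever the data.

Gao, Roberts and Wang \cite{grw} recently applied weak Poincar\'e inequalities (WPIs) to deterministic-scan Metropolis-within-Gibbs (MwG) samplers with two components. For conjugate models with fixed step sizes they obtain polynomial upper bounds, and in one bivariate case they show that the exponent is optimal. Upper bounds leave open what a user most needs to know. What is the true rate? Are Monte Carlo errors of order $n^{-1/2}$? Can the reported standard errors be trusted?

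This paper answers the three questions for a class of latent Gaussian models with any number of variance components and with nonconjugate likelihoods. Under the recommended priors the answer to the second is no, and the answer to the third depends on the batch length.

\subsection{Main result and structure}

We study the sampler that draws the standard deviations exactly and then updates each latent coordinate by RWM. The prior of the $k$th standard deviation behaves like $\sigma^{a_k-1}$ at zero and governs $q_k>a_k+1$ effects. The likelihood satisfies Assumption~\ref{as:lik}, which in particular makes the tails of the latent vector lighter than every polynomial. Let $\alpha=\min_ka_k$.

Theorem~\ref{thm:rate} shows that the convergence rate in the sense of \cite{grw} is exactly $n^{-\alpha}$. For a bounded function $f$ that is almost everywhere continuous at the bottom of the relevant necks, it also gives
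\[
\mathrm{Cov}\big(f(Z_0),f(Z_n)\big)=\big(\Sigma(f)+o(1)\big)\,n^{-\alpha}
\]
for the stationary chain $(Z_n)$, with a formula for $\Sigma(f)$. Theorem~\ref{thm:limit} gives the limit law of the ergodic averages. When $\alpha=1$ and $\Sigma(f)>0$, their error is of order $\sqrt{\log n/n}$. Theorem~\ref{thm:bm} shows that in this case a nominal $95\%$ batch means interval has limiting coverage $95\%$ with batch length $n^{1/2}$, but only about $89\%$ with batch length $n^{1/3}$. These conclusions hold for every choice of fixed step sizes. They apply, for example, to the eight schools model with a normal prior on the mean and a half-Cauchy prior on the scale.

The exponent has a simple origin. A neck of width $\varepsilon$ has mass of order $\varepsilon^\alpha$, and the sampler needs about $1/\varepsilon$ sweeps to leave it. The difficulty is to prove that nothing else contributes at this order. We do so with a WPI that carries a weight equal to the width of the neck. No convergence rate for the exact Gibbs sampler is assumed.

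Section~\ref{sec:prelim} gives background. Section~\ref{sec:rate} proves the exact rate, and Section~\ref{sec:avg} treats ergodic averages. Section~\ref{sec:ex} verifies the assumptions for standard models. Technical proofs are in the appendix.

\subsection{Related work}

The closest work is \cite{grw}, which builds on the WPI theory of \cite{alpw,alpw2}. We use its decomposition of the Dirichlet form of a sweep. We also use its observation, made for a Normal--inverse-gamma target, that averaging the RWM acceptance probability over a Gaussian scale gives the acceptance probability for the marginal. The comparison theorem of \cite{grw} takes a rate for the exact Gibbs sampler as input, as do the gap and conductance comparisons of \cite{qjw,arz}. The mixing bounds of \cite{arz} for hierarchical models concern a fixed accuracy and a growing number of groups. Here the data are fixed and the run length grows.

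Exact Gibbs samplers behave differently. The block Gibbs sampler for Gaussian mixed models is geometrically ergodic under mild conditions, even with power priors on the variances \cite{rh}. Instability caused by heavy-tailed links is studied in \cite{pr}.

Small acceptance probabilities are known to prevent geometric ergodicity \cite{rt}. Roberts \cite{roberts} gave acceptance rate criteria for the failure of the central limit theorem (CLT) for Metropolis--Hastings chains. Polynomial rates and CLTs for heavy-tailed targets are treated in \cite{jr,bmr}. In our setting the chain keeps moving inside the neck, and it escapes through a cascade of jumps across all scales. To our knowledge, neither the exact rate nor the limit laws were known for these samplers.

The passage from regeneration tails to correlations follows the renewal method of \cite{sarig,gouezel}. The normalization $\sqrt{n\log n}$, and the factor of two in Remark~\ref{rem:two}, are familiar from billiards \cite{bcd}.

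\section{Preliminaries}\label{sec:prelim}

\subsection{Weak Poincar\'e inequalities}

Let $P$ be a Markov kernel with invariant law $\Pi$. We write $\|\cdot\|$ for the norm of $\mathrm L^2(\Pi)$, $\|g\|_{\osc}$ for the essential oscillation, and $\cE(H,g)=\langle(I-H)g,g\rangle$. Thus $\cE(P^*P,g)=\|g\|^2-\|Pg\|^2$. A WPI is a bound
\[
\Var_\Pi(g)\leqslant s\,\cE(P^*P,g)+\beta(s)\|g\|_{\osc}^2,\qquad s>0,
\]
with $\beta(s)\to0$ as $s\to\infty$. We need only the following polynomial case of the convergence argument of \cite{alpw}.

\begin{lemma}\label{lem:seq}
Let $\alpha>0$ and $C\geqslant1$. Suppose that $e_n\in[0,1]$ is nonincreasing and $\lambda e_n\leqslant C(e_n-e_{n+1})+C\lambda^{1+\alpha}$ for all $n\geqslant0$ and $\lambda\in(0,1]$. Then $e_n\leqslant C'n^{-\alpha}$, where $C'$ depends only on $C$ and $\alpha$.
\end{lemma}
\begin{proof}
The choice $\lambda=(e_n/2C)^{1/\alpha}$ gives $e_n-e_{n+1}\geqslant c\,e_n^{1+1/\alpha}$. By convexity, $e_{n+1}^{-1/\alpha}-e_n^{-1/\alpha}\geqslant c/\alpha$ as long as $e_{n+1}>0$.
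\end{proof}

From now on, $c$ and $C$ are positive constants that may depend on the model and the step sizes. Further dependence is shown by subscripts.

\subsection{Latent Gaussian models and the sampler}

Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$, in the dimension of its argument. Let $K\geqslant1$, and let $A_k\in\R^{q_k\times d}$, $0\leqslant k\leqslant K$, be matrices whose rows together form a basis of $\R^d$. We allow $q_0=0$. The target is
\begin{equation}\label{eq:target}
\Pi(\dd x,\dd\sigma)=\mathcal Z^{-1}\,\ell(x)\prod_{k=1}^K\phi_{\sigma_k}(A_kx)\,p_k(\sigma_k)\,\dd x\,\dd\sigma,\qquad x\in\R^d,\ \sigma\in(0,\infty)^K.
\end{equation}
Here $A_kx$ is the $k$th vector of random effects and $p_k$ is the prior of its standard deviation. The function $\ell$ is the likelihood times the prior of the remaining parameters $A_0x$. We write $\pi$ for the marginal law of $x$ and for its density.

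Fix step sizes $\eta_1,\dots,\eta_d>0$. One sweep of the sampler is as follows.
\begin{enumerate}
\item Draw $\sigma$ from $\Pi(\cdot\mid x)$.
\item For $i=1,\dots,d$, propose $x+ye_i$ with $y\sim\mathcal N(0,\eta_i^2)$, and accept or reject it by the Metropolis rule for $\Pi(\cdot\mid\sigma)$.
\end{enumerate}
The kernel is $P=H_0H_1\cdots H_d$, where $H_0$ is step 1. The state after $n$ sweeps is $Z_n$, and its $x$-component is $X_n$. The symbols $\PP$ and $\EE$ refer to the stationary chain.

Every $H_i$ is self-adjoint and positive. Indeed, $H_0$ is a projection. For $i\geqslant1$, the accepted moves contribute the product of the positive definite kernels $\min\{\Pi(z),\Pi(z')\}$ and $\phi_{\eta_i}(x_i-x_i')$. Put $\cD(g)=\sum_{i=0}^d\cE(H_i,g)$.

\begin{lemma}\label{lem:dir}
$\cD(g)\leqslant C\,\cE(P^*P,g)$ and $\cD(g)\leqslant C\,\cE(PP^*,g)$.
\end{lemma}
\begin{proof}
Let $g_{d+1}=g$ and $g_i=H_ig_{i+1}$. Telescoping as in \cite{grw} and using positivity,
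\[
\cE(P^*P,g)=\sum_i\cE(H_i^2,g_{i+1})\geqslant\sum_i\cE(H_i,g_{i+1})\geqslant\sum_i\|g_{i+1}-g_i\|^2.
\]
Now use $\cE(H_i,g)\leqslant2\cE(H_i,g_{i+1})+2\|g-g_{i+1}\|^2$. For $P^*$, reverse the order.
\end{proof}

\section{Exact rates for MwG sampling}\label{sec:rate}

The argument has three steps. We first prove a weighted WPI. Next we magnify one neck and find the limit of the sampler inside it. Finally we combine the two to obtain the exact tail of a regeneration time.

\begin{assumption}\label{as:prior}
For $1\leqslant k\leqslant K$, $p_k$ is a probability density. There is $a_k\in(0,q_k-1)$ such that $\tilde p_k(\sigma)=\sigma^{1-a_k}p_k(\sigma)$ is bounded and has a positive limit $\tilde p_k(0)$ as $\sigma\to0$.
\end{assumption}

\begin{assumption}\label{as:lik}
The function $\ell$ is positive and continuously differentiable, and:
\begin{enumerate}
\item[(i)] $\ell(x)\leqslant\ell_0(A_0x)$ for a bounded integrable $\ell_0$ (a constant if $q_0=0$);
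\item[(ii)] $\ell(tx)\geqslant c\,\ell(x)$ for all $x$ and all $t\in[0,1]$;
\item[(iii)] $|\nabla\log\ell(x)|\leqslant C(1+|x|+|\log\ell(x)|)^r$ for some $r\geqslant0$;
\item[(iv)] $\pi$ has moments of all orders.
\end{enumerate}
\end{assumption}

Both assumptions are in force throughout. Condition (ii) holds for every bounded log-concave $\ell$, since then $\ell(tx)\geqslant\min\{\ell(0),\ell(x)\}$. Put $\alpha=\min_ka_k$ and $\cK=\{k:a_k=\alpha\}$. For $k\in\cK$ we need the following objects.

\emph{The reduced model.} Let $\Pi_k$ be the posterior of the submodel $\sigma_k=0$. It lives on $\{A_kx=0,\ \sigma_k=0\}$, and its density there is proportional to \eqref{eq:target} with the $k$th factor removed. By Lemma~\ref{lem:marg} below,
\[
w_k=\lim_{\varepsilon\to0}\varepsilon^{-\alpha}\,\Pi(\sigma_k\leqslant\varepsilon)
\]
exists and equals $\tilde p_k(0)\mathrm{BF}_k/\alpha$, where $\mathrm{BF}_k>0$ is the Bayes factor of the submodel against the full model. Let $I_k=\{i:A_ke_i\neq0\}$. These are the coordinates that freeze in the $k$th neck.

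\emph{The escape process.} Consider the continuous-time process on $\R^{q_k}$ that jumps from $u$ to $u+yA_ke_i$, for $i\in I_k$, at rate $j_i(u,y)\,\dd y$, where
\begin{equation}\label{eq:rates}
j_i(u,y)=\phi_{\eta_i}(0)\,\min\Big\{1,\Big(\frac{|u|}{|u+yA_ke_i|}\Big)^{q_k-\alpha}\Big\}.
\end{equation}
Since $q_k-\alpha>1$, the total rate is at most $C|u|$. Write $\mathsf P_u$ for its law and $\theta_B$ for its exit time from $\{|u|\leqslant B\}$. Let $\zeta_k=\lim_{B\to\infty}\theta_B$, for the process started from $\mathcal N(0,I)$. The law of $\zeta_k$ does not depend on $\ell$. Set
\[
\kappa_k=w_k\,\mathsf E[\zeta_k^\alpha].
\]

\emph{Test functions.} A measurable $f:\R^d\times[0,\infty)^K\to\R$ is \emph{regular} if it is bounded and its set of discontinuities is $\Pi_k$-null for every $k\in\cK$. For such $f$ define
\[
V_k=\Pi_k(f\mid x_{I_k})-\Pi(f),\qquad
\Gamma_f=\sum_{k\in\cK}\kappa_k\,\mathrm{Law}_{\Pi_k}(V_k),\qquad
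\Sigma(f)=\sum_{k\in\cK}\kappa_k\,\Pi_k(V_k^2).
\]

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:prior} and~\ref{as:lik}, the following hold.
\begin{enumerate}
\item[(i)] For all $n\geqslant1$,
\[
c\,n^{-\alpha}\leqslant\sup_{\|f\|_{\osc}\leqslant1}\|P^nf-\Pi(f)\|^2\leqslant C\,n^{-\alpha}.
\]
\item[(ii)] We have $0<\kappa_k<\infty$ for $k\in\cK$. For every regular $f$,
\[
n^\alpha\,\mathrm{Cov}\big(f(Z_0),f(Z_n)\big)\longrightarrow\Sigma(f).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Jensen's inequality, $\Sigma(f)\geqslant\kappa_k(\Pi_k(f)-\Pi(f))^2$. Thus $\Sigma(f)>0$ as soon as deleting one component $k\in\cK$ changes the posterior mean of $f$.
\end{remark}

\subsection{A weighted weak Poincar\'e inequality}

Define $m_k$ by $m_k(|u|)=\int\phi_\sigma(u)p_k(\sigma)\,\dd\sigma$. Then $\pi(x)=\mathcal Z^{-1}\ell(x)\prod_km_k(|A_kx|)$. The weight in our inequality is
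\[
\rho(x)=\min_{1\leqslant k\leqslant K}|A_kx|.
\]

\begin{lemma}\label{lem:marg}
\begin{enumerate}
\item[(a)] The function $m_k$ is decreasing and $m_k(t)\leqslant Ct^{a_k-q_k}$. A matching lower bound holds on every bounded interval. If $t\leqslant t'\leqslant Lt$ and $t'(t'-t)\leqslant L$, then $m_k(t)\leqslant C_L\,m_k(t')$.
\item[(b)] Under $\pi$, the density of $A_kx$ is at most $C|u|^{a_k-q_k}$. For $\varepsilon\leqslant1$ we have $\pi(\rho\leqslant\varepsilon)\leqslant C\varepsilon^\alpha$, and $\pi(|A_kx|\leqslant\varepsilon,\,|A_lx|\leqslant\varepsilon)\leqslant C\varepsilon^{2\alpha}$ for distinct $k,l\geqslant1$.
\item[(c)] Let $k\in\cK$. Use the coordinates $u=nA_kx$, $s=n\sigma_k$ and $\omega$, where $\omega$ collects the $A_lx$ and $\sigma_l$ with $l\ne k$. As $n\to\infty$, the density of $n^\alpha\Pi$ converges pointwise to that of
\[
w_k\,\phi_s(u)\,\dd u\,\dd(s^\alpha)\otimes\Pi_k(\dd\omega).
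\]
The convergence is dominated on $\{|u|\leqslant B\}$ for every $B$, and on $\{s\leqslant1\}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:wpi}
For every $p>0$, every bounded $g$ and every $\lambda\in(0,1]$,
\[
\min_{t\in\R}\int(\rho\wedge\lambda)\,(g-t)^2\,\dd\Pi\leqslant C\,\cD(g)+C_p\,\lambda^p\,\|g\|_{\osc}^2 .
\]
\end{proposition}

Both proofs are in Appendix~\ref{app:rate}. Discarding the region $\{\rho<\lambda\}$ turns Proposition~\ref{prop:wpi} into a WPI with $\beta(s)=Cs^{-\alpha}$. The weighted form says more, because it controls all widths of the neck with a single copy of the Dirichlet form. The proof of Proposition~\ref{prop:tail} depends on this.

\subsection{The sampler inside a neck}

Fix $k\in\cK$ and $B>0$. For each $n$ let
\[
W_B=\{n|A_kx|\leqslant B\},\qquad \theta_B^n=\min\{j\geqslant0:Z_j\notin W_B\}.
\]
We call an accepted proposal for a coordinate in $I_k$ a \emph{jump}. Its \emph{size} is $n$ times the absolute value of the increment.

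\begin{lemma}\label{lem:flux}
For the first sweep of the stationary chain and $D\geqslant1$,
\begin{align}
\PP(Z_0\in W_B,\text{ there is a first jump and its size exceeds }D)&\leqslant C_BD^{1+\alpha-q_k}\,n^{-\alpha-1},\label{eq:big}\\
\PP(Z_0\in W_B,\text{ at least one jump})&\leqslant C_B\,n^{-\alpha-1},\label{eq:one}\\
\PP(Z_0\in W_B,\text{ at least two jumps})&=o(n^{-\alpha-1}).\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
The state before the update of a coordinate $i\in I_k$ has law $\Pi$. By reversibility, this update is as likely to start in $W_B$ and make a jump of size greater than $D$ as to end in $W_B$ by such a jump. In the latter case, the starting value of $nA_kx$ lies in $\{u+yA_ke_i:|u|\leqslant B,\ |y|>D\}$. By Lemma~\ref{lem:marg}(b), this has probability at most $C_BD^{1+\alpha-q_k}n^{-\alpha}$. The proposal must then fall in an interval of length $C_B/n$. Hence the bound in \eqref{eq:big} holds for each single update that starts in $W_B$, and \eqref{eq:big} follows.

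A proposal of size at most $D$ has probability at most $CD/n$. Together with \eqref{eq:big} for $D=1$, this gives \eqref{eq:one}.

After a first jump of size at most $D$, the state is in $W_{B+CD}$. The single-update bound controls a second jump of size greater than $D'$. Two proposals of sizes at most $D$ and $D'$ have probability at most $CDD'/n^2$. Letting $n$, then $D'$, then $D$ tend to infinity gives \eqref{eq:two}.
\end{proof}

Let $\Lambda_k$ be the measure on $\R^{q_k}$ with density $w_k\int\phi_s(u)\,\dd(s^\alpha)$, and put
\[
\kappa_{k,B}(t)=\int\mathsf P_u(\theta_B>t)\,\Lambda_k(\dd u).
\]
By \eqref{eq:rates}, multiplying the starting point by $s$ multiplies the path by $s$ and speeds it up by the factor $s$. Therefore, as $B\to\infty$,
\begin{equation}\label{eq:kappa}
\kappa_{k,B}(t)\uparrow w_k\int_0^\infty\mathsf P(\zeta_k>st)\,\dd(s^\alpha)=\kappa_k\,t^{-\alpha}.
\end{equation}
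For a regular $f$ write
\[
S_n=\sum_{j=0}^{n-1}\big(f(Z_j)-\Pi(f)\big),\qquad \Delta_n=\frac1n\max_{m\leqslant n}\Big|S_m-\frac mnS_n\Big|.
\]

\begin{lemma}\label{lem:neck}
For every $t>0$, $n^\alpha\,\PP(\theta_B^n>tn)\to\kappa_{k,B}(t)$. If $f$ is regular, $\Pi(f)=0$, and $g:\R\to\R$ is bounded and Lipschitz, then
\begin{align*}
n^\alpha\,\EE[g(S_n/n);\,\theta_B^n>n]&\to\kappa_{k,B}(1)\,\Pi_k(g(V_k)),\\
n^\alpha\,\EE[\Delta_n;\,\theta_B^n>n]&\to0,\\
n^\alpha\,\EE[f(Z_0)f(Z_n);\,\theta_B^n>n]&\to\kappa_{k,B}(1)\,\Pi_k(V_k^2).
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:rate}.

\subsection{Regeneration times}

Take a compact cube in $\R^d$ on which $\rho>0$, and a compact cube in $(0,\infty)^K$ on which every $p_k$ is bounded below. Let $\mathsf C$ be their product and $\nu=\Pi(\cdot\mid\mathsf C)$. Considering sweeps in which all proposals are accepted shows that $P(z,\cdot)\geqslant\epsilon_0\one_{\mathsf C}(z)\nu$ for some $\epsilon_0>0$. Write
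\[
P=\hat P+\epsilon_0\,\one_{\mathsf C}\otimes\nu .
\]
As in the usual splitting construction \cite{mt}, call $j\geqslant1$ a regeneration time if the transition into $Z_j$ uses the second term. Let $T$ be the first such time. Put $v_n=\hat P^n1$ and $v_n^*=(\hat P^*)^n1$. Both take values in $[0,1]$ and decrease with $n$, and
\begin{equation}\label{eq:mid}
\PP(T>n,\ Z_m\in E)=\int_Ev_m^*\,v_{n-m}\,\dd\Pi,\qquad 0\leqslant m\leqslant n.
\end{equation}

\begin{lemma}\label{lem:v}
For $n\geqslant1$,
\[
\|v_n\|^2\leqslant Cn^{-\alpha},\qquad\int(\rho\wedge n^{-1/2})\,v_n^2\,\dd\Pi\leqslant Cn^{-\alpha-1}.
\]
The same bounds hold for $v_n^*$. In particular $\PP(T>n)\leqslant Cn^{-\alpha}$.
\end{lemma}
\begin{proof}
Let $0\leqslant v\leqslant1$. Both terms of $Pv$ are nonnegative, so $\|v\|^2-\|\hat Pv\|^2\geqslant\cE(P^*P,v)+c\,\nu(v)^2$. Since $\rho\wedge\lambda\geqslant c\lambda$ on $\mathsf C$, every $t\in\R$ satisfies
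\[
\lambda t^2\leqslant C\int(\rho\wedge\lambda)(v-t)^2\,\dd\Pi+2\nu(v)^2 .
\]
Proposition~\ref{prop:wpi} and Lemma~\ref{lem:dir} therefore give
\begin{equation}\label{eq:killed}
\int(\rho\wedge\lambda)\,v_j^2\,\dd\Pi\leqslant C\big(\|v_j\|^2-\|v_{j+1}\|^2\big)+C\lambda^{2\alpha+2}.
\end{equation}
The left side is at least $\lambda\|v_j\|^2-C\lambda^{1+\alpha}$, so Lemma~\ref{lem:seq} gives the first bound. For the second, take $\lambda=n^{-1/2}$, sum \eqref{eq:killed} over $n/2\leqslant j\leqslant n$, and use $v_n\leqslant v_j$. The operator $\one_{\mathsf C}\otimes\nu$ is self-adjoint, so the argument also applies to $\hat P^*$. The last claim follows from \eqref{eq:mid} with $m=\lfloor n/2\rfloor$.
\end{proof}

The next result says that a long wait for regeneration consists of a single stay in a single neck.

\begin{proposition}\label{prop:tail}
The constant $\kappa=\sum_{k\in\cK}\kappa_k$ is positive and finite, and $\PP(T>n)\sim\kappa n^{-\alpha}$. For $f$ and $g$ as in Lemma~\ref{lem:neck},
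\begin{gather*}
n^\alpha\,\EE[g(S_n/n);\,T>n]\to\Gamma_f(g),\qquad n^\alpha\,\EE[\Delta_n;\,T>n]\to0,\\
n^\alpha\,\EE[f(Z_0)f(Z_n);\,T>n]\to\Sigma(f).
\end{gather*}
\end{proposition}
\begin{proof}
Let $E_B^n$ be the union over $k\in\cK$ of the events $\{\theta_B^n>n\}$. Any two of these events intersect with probability $O(n^{-2\alpha})$. For large $n$ the sets $W_B$ miss $\mathsf C$, so $E_B^n\subset\{T>n\}$. By Lemma~\ref{lem:neck} and \eqref{eq:kappa},
\[
\lim_{B\to\infty}\lim_{n\to\infty}n^\alpha\,\PP(E_B^n)=\kappa .
\]
Thus $\kappa<\infty$ by Lemma~\ref{lem:v}. Also $\kappa_k>0$, since $\zeta_k>0$. It remains to prove
\begin{equation}\label{eq:limsup}
\limsup_n n^\alpha\,\PP(T>n)\leqslant\kappa .
\end{equation}
Indeed, \eqref{eq:limsup} makes $\{T>n\}\setminus E_B^n$ negligible as $B\to\infty$, and all the limits then follow from Lemma~\ref{lem:neck}.

Fix $\delta\in(0,1/4)$ and $B_0\geqslant1$, and let $m=\lceil\delta n\rceil$. By \eqref{eq:mid}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:v}, for large $n$,
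\[
\PP\big(T>n,\ \rho(X_m)>B_0/n\big)\leqslant C_\delta B_0^{-1}n^{-\alpha}.
\]
Necks with $k\notin\cK$ have mass $o(n^{-\alpha})$ at width $B_0/n$. By stationarity,
\begin{equation}\label{eq:split}
\PP(T>n)\leqslant\sum_{k\in\cK}\PP(Z_0\in W_{B_0},\ T>n-m)+\big(C_\delta B_0^{-1}+o(1)\big)n^{-\alpha}.
\end{equation}
Fix $k$, let $B>B_0$, and write $\theta=\theta_B^n$. By the strong Markov property, the $k$th term is at most
\begin{equation}\label{eq:exit}
\PP(\theta>n-2m)+\EE\big[v_m(Z_\theta);\ Z_0\in W_{B_0},\ \theta\leqslant n\big].
\end{equation}
The first term of \eqref{eq:exit} is at most $(\kappa_k(1-3\delta)^{-\alpha}+o(1))n^{-\alpha}$.

For the second term take $B'$ much larger than $B$. By \eqref{eq:big} and \eqref{eq:two}, the event $Z_\theta\notin W_{B'}$ contributes at most $(C_B(B')^{1+\alpha-q_k}+o(1))n^{-\alpha}$. Outside $W_B$ we have $P^*\one_{W_B}\leqslant CB/n$, because some proposal of the reversed sweep must enter $W_B$. Summing over the possible values of $\theta$ gives
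\begin{align*}
\EE\big[v_m^2(Z_\theta);\ 1\leqslant\theta\leqslant n,\ Z_\theta\in W_{B'}\big]
&\leqslant n\int_{W_{B'}\setminus W_B}v_m^2\,P^*\one_{W_B}\,\dd\Pi\\
&\leqslant CB\int_{\{\rho>B/n\}}v_m^2\,\dd\Pi+O(n^{-2\alpha}),
\end{align*}
where the last step uses Lemma~\ref{lem:marg}(b).

Now average over $B=B_j=2^jB_0$, $1\leqslant j\leqslant N$. For large $n$,
\[
\sum_{j=1}^NB_j\one\{\rho>B_j/n\}\leqslant2n\,(\rho\wedge m^{-1/2}).
\]
By Lemma~\ref{lem:v}, the average of the second moments above is at most $(C_\delta/N+o(1))n^{-\alpha}$. We also have $\Pi(W_{B_0})\leqslant CB_0^\alpha n^{-\alpha}$. Apply the Cauchy--Schwarz inequality in \eqref{eq:exit}, and let $n\to\infty$ and then $B'\to\infty$. From \eqref{eq:split} we obtain
\[
\limsup_nn^\alpha\,\PP(T>n)\leqslant\kappa(1-3\delta)^{-\alpha}+C_\delta B_0^{\alpha/2}N^{-1/2}+C_\delta B_0^{-1}.
\]
Letting $N\to\infty$, then $B_0\to\infty$, then $\delta\to0$ proves \eqref{eq:limsup}.
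\end{proof}

The pieces of the path that run from one regeneration time up to just before the next are called tours. They are independent and identically distributed. Let $\tau$ be the length of a tour, and write $\PP_\nu,\EE_\nu$ for the law of a tour started at time $0$. Iterating $\Pi=\Pi\hat P+\epsilon_0\Pi(\mathsf C)\nu$ gives $\bar\tau:=\EE_\nu\tau=1/(\epsilon_0\Pi(\mathsf C))$ and the cycle formula
\begin{equation}\label{eq:cycle}
\bar\tau\,\EE[\Phi(Z_0,\dots,Z_n);\,T>n]=\EE_\nu\sum_{0\leqslant j<\tau-n}\Phi(Z_j,\dots,Z_{j+n}).
\end{equation}
In particular $\bar\tau\,\PP(T>n)=\sum_{j\geqslant n}\PP_\nu(\tau>j)$. By the monotone density theorem \cite[Section 1.7]{bgt}, a nonincreasing sequence whose tail sums are asymptotic to $Cn^{-\alpha}$ is itself asymptotic to $\alpha Cn^{-\alpha-1}$. Hence
\begin{equation}\label{eq:tau}
\PP_\nu(\tau>n)\sim\bar\tau\alpha\kappa\,n^{-\alpha-1}.
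\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Let $\Pi(f)=0$ and $\|f\|_{\osc}\leqslant1$. Apply Proposition~\ref{prop:wpi} to $g=P^nf$ with $p=1+\alpha$. The minimizing $t$ satisfies $|g-t|\leqslant1$, so the left side is at least $\lambda\|g\|^2-\lambda\pi(\rho<\lambda)$. By Lemmas~\ref{lem:dir} and~\ref{lem:marg}(b), the sequence $e_n=\|P^nf\|^2$ satisfies Lemma~\ref{lem:seq}. This gives the upper bound.

For the lower bound take $k\in\cK$ and $W=\{Mn|A_kx|\leqslant1\}$. Then $\Pi(W)$ is of order $(Mn)^{-\alpha}$. By \eqref{eq:one} with $Mn$ in place of $n$, we have $\PP(Z_0\in W,Z_n\notin W)\leqslant Cn(Mn)^{-\alpha-1}$. For a large fixed integer $M$, this is at most $\Pi(W)/2$, and $\Pi(W)\leqslant1/4$. Hence $\langle\one_W,P^n\one_W-\Pi(W)\rangle\geqslant\Pi(W)/4$, which gives $\|P^n\one_W-\Pi(W)\|^2\geqslant\Pi(W)/16$.

(ii) Let $\Pi(f)=0$. By Proposition~\ref{prop:tail}, it suffices to show that $\EE[f(Z_0)f(Z_n);T\leqslant n]=o(n^{-\alpha})$. Splitting at the first and last regeneration, this expectation is the convolution $(\mathsf a*\mathsf u*\mathsf b)_n$. Here $\mathsf u$ is the renewal sequence of $\tau$, and
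\[
\mathsf a_j=\EE[f(Z_0);\,T=j],\qquad\mathsf b_j=\EE_\nu[f(Z_j);\,\tau>j].
\]
By \eqref{eq:cycle} and \eqref{eq:tau}, both sequences are $O(j^{-1-\alpha})$ and sum to zero.

The increments $\mathsf u_j-\mathsf u_{j-1}$, with $\mathsf u_{-1}=0$, have generating function $1/\sum_j\PP_\nu(\tau>j)z^j$. The denominator has no zero in the closed unit disc, because $\PP_\nu(\tau=1)>0$. By Wiener's lemma, the reciprocal of such a series with coefficients $O(j^{-1-\alpha})$ again has coefficients $O(j^{-1-\alpha})$ \cite[Appendix A]{gouezel2}.

Let $\mathsf c$ be the convolution of these increments with $\mathsf b$, and put $\mathsf A_n=\sum_{j\leqslant n}\mathsf a_j$. Then $\mathsf c_j=O(j^{-1-\alpha})$, $\sum_j\mathsf c_j=0$ and $\mathsf A_n=O(n^{-\alpha})$. Finally,
\[
(\mathsf a*\mathsf u*\mathsf b)_n=\sum_{j\leqslant n/2}(\mathsf A_{n-j}-\mathsf A_n)\mathsf c_j+\mathsf A_n\sum_{j\leqslant n/2}\mathsf c_j+\sum_{n/2<j\leqslant n}\mathsf A_{n-j}\mathsf c_j .
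\]
The middle term is $O(n^{-2\alpha})$. The other two are $O(n^{-1-\alpha}\sum_{j=1}^nj^{-\alpha})=o(n^{-\alpha})$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:one} does not use the form of $H_0$. The lower bound in Theorem~\ref{thm:rate}(i) therefore holds for every $\Pi$-invariant update of the scales that leaves $x$ fixed.
\end{remark}

\section{Ergodic averages}\label{sec:avg}

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{as:prior} and~\ref{as:lik}, let $f$ be regular, and let the law of $Z_0$ be absolutely continuous with respect to $\Pi$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $n^{-1/(1+\alpha)}S_n$ converges in law to the $(1+\alpha)$-stable law with log characteristic function
\[
t\mapsto\alpha(1+\alpha)\int\Gamma_f(\dd v)\int_0^\infty\big(e^{\mathrm itvy}-1-\mathrm itvy\big)\,y^{-2-\alpha}\,\dd y .
\]
\item[(ii)] If $\alpha=1$, then $S_n/\sqrt{n\log n}$ converges in law to $\mathcal N(0,\Sigma(f))$.
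\item[(iii)] If $\alpha>1$, then $S_n/\sqrt n$ converges in law to a centred normal law.
\end{enumerate}
In (i) and (ii), the limit is nondegenerate if and only if $\Sigma(f)>0$.
\end{theorem}

In the proofs we normalize $f$ so that $\Pi(f)=0$ and $|f|\leqslant1$. Let $Y$ be the sum of $f$ over a tour. Then $|Y|\leqslant\tau$, and $\EE_\nu Y=0$ by \eqref{eq:cycle}.

\begin{lemma}\label{lem:tour}
For bounded Lipschitz $g$, $\;n^{1+\alpha}\,\EE_\nu[g(Y/\tau);\,\tau>n]\to\bar\tau\alpha\,\Gamma_f(g)$.
\end{lemma}
\begin{proof}
We first show that the partial sums over a long tour are nearly linear:
\begin{equation}\label{eq:linear}
\PP_\nu(\tau>n,\ \Delta_\tau>\varepsilon)=o(n^{-1-\alpha})\qquad\text{for every }\varepsilon>0.
\end{equation}
Suppose that $n<\tau\leqslant(1+\delta)n$ and $\Delta_\tau>\varepsilon$. Put $n'=\lfloor(1-\delta)n\rfloor$. Each window of length $n'$ that starts at a time $j<\delta n$ lies in the tour and omits at most $2\delta n+1$ of its terms. If $\delta$ is small in terms of $\varepsilon$ and $n$ is large, the value of $\Delta_{n'}$ on that window exceeds $\varepsilon/2$. By \eqref{eq:cycle} and Proposition~\ref{prop:tail},
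\[
\delta n\,\PP_\nu\big(n<\tau\leqslant(1+\delta)n,\ \Delta_\tau>\varepsilon\big)\leqslant\bar\tau\,\PP(T>n',\ \Delta_{n'}>\varepsilon/2)=o(n^{-\alpha}).
\]
Summing along a geometric sequence of values of $n$ proves \eqref{eq:linear}.

Now apply \eqref{eq:cycle} to $g(S_n/n)$. The average of $f$ over any window of length $n$ in a tour differs from $Y/\tau$ by at most $2\Delta_\tau\tau/n$. By \eqref{eq:tau}, tours longer than $Mn$ contribute $O((Mn)^{-\alpha})$. For the other tours use \eqref{eq:linear}. Letting $\varepsilon\to0$ and then $M\to\infty$, we get
\[
\sum_{j\geqslant n}\EE_\nu[g(Y/\tau);\,\tau>j]=\EE_\nu[(\tau-n)_+\,g(Y/\tau)]=\big(\bar\tau\,\Gamma_f(g)+o(1)\big)n^{-\alpha}.
\]
For positive $g$, the monotone density theorem completes the proof. A general $g$ is a difference of positive ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $Y_1,Y_2,\dots$ be the tour sums. The initial segment and the tour that covers time $n$ have lengths bounded in probability. Hence $S_n=\sum_{i\leqslant N_n}Y_i+O_{\PP}(1)$, where $N_n/n\to1/\bar\tau$.

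By Lemma~\ref{lem:tour}, given $\tau>n$, the pair $(\tau/n,Y/\tau)$ converges in law to a pair of independent variables. The first is Pareto with index $1+\alpha$, and the second has law $\Gamma_f/\kappa$. Since $|Y|\leqslant\tau$, it follows that
\[
y^{1+\alpha}\,\PP_\nu(\pm Y>y)\longrightarrow\bar\tau\alpha\int(v_\pm)^{1+\alpha}\,\Gamma_f(\dd v)\qquad(y\to\infty).
\]
For $\alpha<1$, this is the classical condition for $n^{-1/(1+\alpha)}\sum_{i\leqslant n/\bar\tau}Y_i$ to converge to the law in (i).

For $\alpha=1$ it gives $\EE_\nu[Y^2;|Y|\leqslant y]=(2\bar\tau\Sigma(f)+o(1))\log y$. With $y_n=\sqrt{n\log n}$, we then have
\[
n\,\PP_\nu(|Y|>\varepsilon y_n)\to0,\qquad\frac n{y_n}\EE_\nu[Y;|Y|\leqslant y_n]\to0,\qquad\frac{n}{\bar\tau y_n^2}\EE_\nu[Y^2;|Y|\leqslant y_n]\to\Sigma(f).
\]
These are the classical conditions for the normal limit in (ii). For $\alpha>1$, $Y$ has finite variance by \eqref{eq:tau}.

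In each case the partial sum process converges to a L\'evy process \cite[Chapters 15 and 16]{kallenberg}. We may therefore replace $n/\bar\tau$ by $N_n$.
\end{proof}

\begin{remark}\label{rem:two}
If $\alpha=1$ and $\Sigma(f)>0$, Theorem~\ref{thm:rate}(ii) gives $\Var(S_n)\sim2\Sigma(f)\,n\log n$ in stationarity. The integrated autocorrelation time is thus infinite, and the variance is twice that of the normal approximation.
\end{remark}

We turn to standard errors. Fix $\gamma\in(0,1)$, and let $b=\lfloor n^\gamma\rfloor$ and $N=\lfloor n/b\rfloor$. The batch means estimator of the asymptotic variance is
\[
\hat s_n^2=\frac1{Nb}\sum_{j=1}^N\Big(S_{jb}-S_{(j-1)b}-\frac bnS_n\Big)^2 .
\]
It does not depend on the unknown $\Pi(f)$.

\begin{theorem}\label{thm:bm}
In the setting of Theorem~\ref{thm:limit}, let $\alpha=1$. Then
\[
\hat s_n^2/\log n\longrightarrow\min\{2\gamma,1\}\,\Sigma(f)\quad\text{in probability}.
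\]
If $\Sigma(f)>0$, then $S_n/(\sqrt n\,\hat s_n)$ converges in law to $\mathcal N(0,1/\min\{2\gamma,1\})$.
\end{theorem}

The proof is in Appendix~\ref{app:bm}. So for $\gamma\geqslant1/2$ the usual confidence interval is asymptotically valid, although the CLT on which it is based is false. For $\gamma<1/2$ it undercovers. The exponent $\gamma=1/3$ minimizes the mean squared error of $\hat s_n^2$ for rapidly mixing chains \cite{fj}. Here it gives a nominal $95\%$ interval the limiting coverage $\mathsf P(|\mathcal N(0,1)|\leqslant1.96\sqrt{2/3})\approx0.89$.

\section{Bayesian Hierarchical Models}\label{sec:ex}

The half-Cauchy, half-normal and exponential densities, and the uniform density on $(0,L)$, are bounded and positive at zero. They satisfy Assumption~\ref{as:prior} with $a_k=1$ whenever $q_k\geqslant3$.

\subsection{The one-way model}

Let $\xi_j\mid\mu,\sigma\sim\mathcal N(\mu,\sigma^2)$ for $j=1,\dots,J$, with $J\geqslant3$. Give $\mu$ a normal prior and $\sigma$ one of the four priors above. Let the data in group $j$ be of one of three kinds: normal with mean $\xi_j$ and known variance; binomial with log odds $\xi_j$, with at least one success and one failure; or Poisson with log mean $\xi_j$ and a positive count. The normal case is the eight schools model \cite{gelman}.

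\begin{corollary}
In this model, for all step sizes, the rate in Theorem~\ref{thm:rate}(i) is $1/n$. If $f$ is the indicator of $\{\mu\leqslant t\}$, $\{\xi_j\leqslant t\}$ or $\{\sigma\leqslant t\}$, and $0<\Pi(f)<1$, then $\Sigma(f)>0$. In particular, $S_n/\sqrt n$ is not tight for the stationary chain.
\end{corollary}
\begin{proof}
Take $x=(\mu,\xi)$, $A_0x=\mu$ and $A_1x=(\xi_j-\mu)_j$. The function $\ell$ is log-concave and integrable, so $\ell(x)\leqslant Ce^{-c|x|}$. This gives (i), (ii) and (iv) of Assumption~\ref{as:lik}. Condition (iii) holds with $r=1$; in the Poisson case use $\sum_je^{\xi_j}\leqslant C(1+|x|+|\log\ell(x)|)$. Each $f$ is regular. All coordinates belong to $I_1$, so $V_1=f-\Pi(f)$, which never vanishes.
\end{proof}

\subsection{Generalized linear mixed models}

Let $x=(\beta,u_1,\dots,u_K)$, with a normal prior on $\beta$ and $u_k\mid\sigma_k\sim\mathcal N(0,\sigma_k^2I_{q_k})$, where $q_k\geqslant3$. Let the response be logistic, probit or log-linear Poisson, with a linear predictor that is any linear function of $x$. Nested and crossed designs are included. Give each $\sigma_k$ a half-normal, exponential or uniform prior as above.

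\begin{corollary}
In this model, Theorems~\ref{thm:rate}, \ref{thm:limit} and~\ref{thm:bm} apply with $\alpha=1$, for every data set and all step sizes. For regular $f$,
\[
\Sigma(f)=\sum_{k=1}^Kp_k(0)\;\mathrm{BF}_k\;\mathsf E[\zeta_k]\;\big(\Pi_k(f)-\Pi(f)\big)^2 .
\]
\end{corollary}
\begin{proof}
Take $A_0x=\beta$ and $A_kx=u_k$. The likelihood is bounded and log-concave, and the prior has moments of all orders. This gives (i), (ii) and (iv) of Assumption~\ref{as:lik}, and (iii) holds with $r=1$ as before. Under $\Pi_k$ we have $x_{I_k}=0$, so $V_k$ is constant.
\end{proof}

\begin{remark}
These are statements about long runs for fixed data. If the data give strong evidence that every variance is positive, the Bayes factors are small, and the anomalous behaviour may appear only in very long runs. The limit laws are proved for bounded test functions and exact draws of the scales. We do not treat unbounded functions, block proposals, or latent vectors with polynomial tails.
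\end{remark}

\appendix
\section{Technical Proofs}

\subsection{Proofs for Section~\ref{sec:rate}}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
(a) Monotonicity is clear. Substituting $\sigma=ts$ gives
\[
m_k(t)=C\,t^{a_k-q_k}\int_0^\infty s^{a_k-q_k-1}e^{-1/(2s^2)}\,\tilde p_k(ts)\,\dd s .
\]
The integral is bounded, and it has a positive limit as $t\to0$. This proves the two power bounds, and these give the last claim when $t\leqslant1$. The function $y\mapsto\log m_k(\sqrt y)$ is convex and decreasing, being the logarithm of a Laplace transform. For $t\geqslant1$ we thus have $\log m_k(t)-\log m_k(t')\leqslant C(t'^2-t^2)\leqslant2CL$.

(b) By Assumption~\ref{as:lik}(i), the joint density of $(A_0x,\dots,A_Kx)$ is at most $C\ell_0(u_0)\prod_km_k(|u_k|)$. Every factor is integrable, so the claims follow from (a).

(c) The density is a constant, independent of $n$, times
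\[
\phi_s(u)\,s^{\alpha-1}\,\tilde p_k(s/n)\,\ell(x)\prod_{l\neq k}\phi_{\sigma_l}(A_lx)\,p_l(\sigma_l).
\]
It converges pointwise by continuity of $\ell$. Replacing $\tilde p_k$ by its supremum and $\ell(x)$ by $\ell_0(A_0x)$ gives a dominating function, since $\int\phi_s(u)s^{\alpha-1}\dd s=C|u|^{\alpha-q_k}$ is locally integrable. Integrating over $\{s\leqslant1\}$ identifies the constant as $w_k=\tilde p_k(0)\mathrm{BF}_k/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wpi}]
The proof uses dyadic chaining, as is usual for Hardy inequalities. It suffices to treat small $\lambda$. Since $\|g-H_0g\|^2=\cE(H_0,g)$ and hence $\cD(H_0g)\leqslant C\cD(g)$, we may also assume that $g$ depends only on $x$.

\emph{Step 1: one cube.} Let $Q$ be an axis-parallel cube of side $h_Q\leqslant1$. Write $g_Q$ and $\Var_Q(g)$ for the mean and variance under the uniform law on $Q$. Put
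\[
t_k(Q)=\sup_{x\in Q}|A_kx|,\qquad \upi_Q=\mathcal Z^{-1}\inf_Q\ell\,\prod_km_k(t_k(Q)).
\]
For $x,x'\in Q$ we have $\int\min\{\Pi(x,\sigma),\Pi(x',\sigma)\}\,\dd\sigma\geqslant\upi_Q$. Let $\cD_Q(g)$ be the part of $\cD(g)$ that comes from moves inside $Q$ of length at least $h_Q/8$.

Given two points of an interval of length $h_Q$, at least half of the interval is at distance at least $h_Q/8$ from both. Passing through such an intermediate point gives, on this interval,
\[
\iint(g(s)-g(t))^2\,\dd s\,\dd t\leqslant8\iint_{|s-t|\geqslant h_Q/8}(g(s)-g(t))^2\,\dd s\,\dd t .
\]
The proposal densities are bounded below on $[-1,1]$. The Efron--Stein inequality on $Q$ now gives
\begin{equation}\label{eq:cube}
h_Q\,|Q|\,\upi_Q\,\Var_Q(g)\leqslant C\,\cD_Q(g).
\end{equation}
Each move is counted by at most four dyadic cubes. The sum of $\cD_Q(g)$ over all dyadic cubes is therefore at most $4\cD(g)$.

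\emph{Step 2: comparison of weights.} For large $R$ let
\[
\Omega=\{|x|\leqslant R,\ \ell(x)\geqslant e^{-R}\},\qquad\Omega^*=\{tx:x\in\Omega,\ 0\leqslant t\leqslant1\}.
\]
Then $\pi(\Omega^c)\leqslant\pi(|x|>R)+CR^{q_0}e^{-R}$, which decays faster than every power of $R$. Choose $h=2^{-j_0}$ within a factor of two of $R^{-r-1}$. Call a cube admissible if it meets $\Omega^*$ and has side at most $2h$.

By (i) and (ii) of Assumption~\ref{as:lik}, $|\log\ell|\leqslant R+C$ on $\Omega^*$. By (iii), $|\nabla\log\ell|\leqslant CR^r$ near $\Omega^*$ for as long as $|\log\ell|\leqslant R+C+1$. Hence $\sup_Q\ell\leqslant C\inf_Q\ell$ for admissible $Q$. We claim that admissible cubes satisfy
\begin{equation}\label{eq:A1}
\pi(Q)\leqslant C\,|Q|\,\upi_Q,\qquad\text{and}\qquad\pi(x)\leqslant C\,\upi_Q\ \text{ if }x\in Q\text{ and }h_Q\leqslant\rho(x).
\end{equation}
Note that $t_k(Q)h_Q\leqslant C$. The second bound then follows from Lemma~\ref{lem:marg}(a). For the first, change variables to $(A_0x,\dots,A_Kx)$. It suffices to show that
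\[
\int_{A_kQ}m_k(|u|)\,\dd u\leqslant C\,h_Q^{q_k}\,m_k(t_k(Q)).
\]
If $t_k(Q)\leqslant2\,\mathrm{diam}(A_kQ)$, integrate over the ball of radius $t_k(Q)$ and use the two power bounds for $m_k$. Otherwise $|u|\geqslant t_k(Q)/2$ on $A_kQ$, and the last claim of Lemma~\ref{lem:marg}(a) applies.

\emph{Step 3: small scales.} For $x\in\Omega$ with $\rho(x)>0$, let $Q_j$ be the dyadic cube of side $2^{-j}$ that contains $x$. Let $N$ be the least $j\geqslant j_0$ with $2^{-j}\leqslant\rho(x)$. Then $\rho(x)\wedge h\leqslant2^{1-N}$ and $\sum_{j\leqslant N}2^j\leqslant2^{N+1}$. Also $(g_{Q_{j+1}}-g_{Q_j})^2\leqslant2^d\Var_{Q_j}(g)$. Telescoping and the Cauchy--Schwarz inequality give
\[
(\rho(x)\wedge h)\,(g(x)-g_{Q_{j_0}})^2\leqslant C\,2^{-N}(g(x)-g_{Q_N})^2+C\sum_{j_0\leqslant j<N}2^{-j}\Var_{Q_j}(g).
\]
Integrate over $\Omega$ against $\pi$. Use the second bound of \eqref{eq:A1} for the first term, and the first bound for the sum. By \eqref{eq:cube},
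\begin{equation}\label{eq:small}
\int_\Omega(\rho\wedge h)\,(g-g_{Q_{j_0}})^2\,\dd\pi\leqslant C\sum_{Q\text{ dyadic}}\cD_Q(g)\leqslant C\,\cD(g).
\end{equation}

\emph{Step 4: large scales.} Let $Q^0$ be the dyadic cube of side $h$ that contains the origin. Let $Q$ be any dyadic cube of side $h$ that contains a point $x\in\Omega$. The segment from $x$ to $0$ gives a chain of at most $CR/h$ such cubes from $Q$ to $Q^0$. Any two consecutive cubes lie in an admissible cube $Q'$ of side $2h$ that meets the segment.

By Assumption~\ref{as:lik}(ii), $\inf_{Q'}\ell\geqslant c\inf_Q\ell$. Moreover $t_k(Q')\leqslant t_k(Q)+Ch$ and $t_k(Q)\geqslant ch$. Lemma~\ref{lem:marg}(a) gives $\upi_{Q'}\geqslant c\,\upi_Q$. By \eqref{eq:cube} and \eqref{eq:A1},
\[
\pi(Q)\,(g_Q-g_{Q^0})^2\leqslant C(R/h)^2\,h^{-1}\,\cD(g).
\]
There are at most $C(R/h)^d$ such cubes $Q$. So there is a fixed $M$ such that, for large $R$, we have $R^{-M}\leqslant h$ and $\sum_Q\pi(Q)(g_Q-g_{Q^0})^2\leqslant R^M\cD(g)$.

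Finally take $R=\lambda^{-1/M}$ and $t=g_{Q^0}$. By the last bound and \eqref{eq:small}, $\int_\Omega(\rho\wedge\lambda)(g-t)^2\,\dd\pi\leqslant C\cD(g)$. The integral over $\Omega^c$ is at most $\pi(\Omega^c)\|g\|_{\osc}^2\leqslant C_p\lambda^p\|g\|_{\osc}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neck}]
Write $U_j=nA_kX_j$.

\emph{Step 1: finitely many sweeps.} Let $P_k$ be the reduced sampler. It fixes $x_{I_k}$ and $\sigma_k=0$, draws the other scales, and updates the other coordinates by RWM for $\Pi_k$. It preserves $\Pi_k$. Given $x_{I_k}$, its kernel has an absolutely continuous part that is almost everywhere positive with respect to its invariant law, so it is irreducible and aperiodic. Hence both $P_k^mf$ and the time averages of $f$ over $m$ stationary steps converge to $V_k$ in $\mathrm L^1$ \cite{mt}.

Start the original sampler from points $x_n\to x$ with $nA_kx_n=u\neq0$, where $A_lx\ne0$ for all $l\neq0,k$. The conditional density of $n\sigma_k$ converges to the probability density proportional to
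\begin{equation}\label{eq:s}
s^{\alpha-q_k-1}e^{-|u|^2/(2s^2)}.
\end{equation}
The conditional laws of the other scales converge too. For $i\in I_k$, a fixed increment $y\neq0$ is accepted with probability tending to zero, since the Metropolis ratio contains the factor $\exp\{-(|u+nyA_ke_i|^2-|u|^2)/(2s^2)\}$. For $i\notin I_k$, the ratio does not involve the $k$th factor of \eqref{eq:target}, and it converges by continuity. By induction, the first $m$ sweeps converge in law to those of $P_k$ started from $x$, and they contain no jump with probability tending to one.

\emph{Step 2: jump rates.} Let $n^{-1}j_i^n(x,y)\,\dd y$ be the probability that the first jump of a sweep from $x$ is in coordinate $i$, with $n$ times the increment in $\dd y$. Then $j_i^n\leqslant\phi_{\eta_i}(0)$. By Step 1,
\[
j_i^n(x_n,y)\longrightarrow\phi_{\eta_i}(0)\,\mathsf E\min\Big\{1,\,e^{-(|u+yA_ke_i|^2-|u|^2)/(2s^2)}\Big\}=j_i(u,y),
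\]
where $s$ has the law \eqref{eq:s}. The equality holds because the integral of \eqref{eq:s} is $C|u|^{\alpha-q_k}$. This is the averaging identity of \cite{grw}.

Let $J_n(x,\cdot)$ be the law of $U_1$ given $X_0=x$. For $|u|\leqslant B$ and large $n$, let $\tilde J_n(u,\cdot)$ be the kernel that jumps with the intensities $j_i/n$ and otherwise stays at $u$. For $|y|\leqslant D$ use dominated convergence and Lemma~\ref{lem:marg}(c). For $|y|>D$ use \eqref{eq:big} and \eqref{eq:rates}. For multiple jumps use \eqref{eq:two}. Letting $D\to\infty$ gives
\begin{equation}\label{eq:tv}
\int_{W_B}\big\|J_n(x,\cdot)-\tilde J_n(nA_kx,\cdot)\big\|_{\mathrm{TV}}\,\pi(\dd x)=o(n^{-\alpha-1}).
\end{equation}

\emph{Step 3: survival.} Let $\chi_m(u)$ be the probability that the chain $\tilde J_n$ stays in $\{|u|\leqslant B\}$ at times $0,\dots,m$. Put $N=\lfloor tn\rfloor$. The generator of the escape process, killed outside this ball, is a bounded operator. Hence $\chi_N(u)\to\mathsf P_u(\theta_B>t)$ uniformly.

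Let $\psi$ be regular. By stationarity and \eqref{eq:tv}, consecutive terms of the sequence
\[
\EE\big[\psi(Z_0)\,\chi_{N-j}(U_j);\ \theta_B^n>j\big],\qquad j=0,\dots,N,
\]
differ by $o(n^{-\alpha-1})$, uniformly in $j$. Compare the first and last terms and apply Lemma~\ref{lem:marg}(c). This gives
\begin{equation}\label{eq:psi}
n^\alpha\,\EE[\psi(Z_0);\ \theta_B^n>tn]\longrightarrow\kappa_{k,B}(t)\,\Pi_k(\psi).
\end{equation}
The case $\psi=1$ is the first claim.

\emph{Step 4: averages.} Fix $\varepsilon>0$. Choose a bounded Lipschitz function $F$ of $x_{I_k}$ with $\Pi_k|F-V_k|<\varepsilon$. By Lemma~\ref{lem:flux} and Markov's inequality, the following holds on $\{\theta_B^n>n\}$, outside an event of probability $o(n^{-\alpha})$: no sweep up to time $n$ has two jumps, and at most $\sqrt n$ sweeps have one. Each of these jumps moves $x_{I_k}$ by at most $C_B/n$. Therefore
\begin{equation}\label{eq:frozen}
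n^\alpha\,\EE\Big[\max_{j\leqslant n}|F(X_j)-F(X_0)|;\ \theta_B^n>n\Big]\longrightarrow0 .
\end{equation}
By Step 1 and Lemma~\ref{lem:marg}(c), there is a fixed $m$ such that
\begin{equation}\label{eq:block}
\limsup_nn^\alpha\,\EE\Big[\,|S_m/m-F(X_0)|+|P^mf(Z_0)-F(X_0)|;\ Z_0\in W_B\Big]\leqslant C_B\,\varepsilon .
\end{equation}
Cut the time interval $[0,n)$ into blocks of length $m$. On $\{\theta_B^n>n\}$, every block starts in $W_B$. Stationarity, \eqref{eq:frozen} and \eqref{eq:block} give
\[
\limsup_nn^\alpha\,\EE\Big[\frac1n\max_{j\leqslant n}|S_j-jF(X_0)|;\ \theta_B^n>n\Big]\leqslant C_B\,\varepsilon .
\]
Apply \eqref{eq:psi} with $\psi=g(F)$ and let $\varepsilon\to0$. This proves the claims about $g(S_n/n)$ and $\Delta_n$.

For the last claim, \eqref{eq:one} gives $\PP(n-m<\theta_B^n\leqslant n)=o(n^{-\alpha})$. By the Markov property, we may replace $f(Z_n)$ by $P^mf(Z_{n-m})$ at a cost $o(n^{-\alpha})$. By \eqref{eq:block} and \eqref{eq:frozen}, we may then replace it by $F(X_0)$ at a cost $(C_B\varepsilon\sup|f|+o(1))n^{-\alpha}$. Apply \eqref{eq:psi} with $\psi=fF$, and note that $\Pi_k(fF)=\Pi_k(V_kF)\to\Pi_k(V_k^2)$ as $\varepsilon\to0$.
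\end{proof}

\subsection{Proof for Section~\ref{sec:avg}}\label{app:bm}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
Convergence in probability is preserved by an absolutely continuous change of the initial law, so assume stationarity. Let $\mathbf v\in\R^N$ be the vector of batch sums $S_{jb}-S_{(j-1)b}$. Call a vector negligible if its squared norm is $o_{\PP}(n\log n)$. By Theorem~\ref{thm:limit}, the centring by $bS_n/n$ is negligible. So is the contribution of the times before $T$. It suffices to show that $|\mathbf v|^2/(n\log n)\to\min\{2\gamma,1\}\Sigma(f)$ after negligible changes to $\mathbf v$.

Let $(\tau_i,Y_i)$ be the lengths and sums of the tours. Recall that $\PP_\nu(\tau>y)\leqslant Cy^{-2}$. Put $L=\min\{b,\sqrt n\}$. Call a tour long if $\tau_i>L$ and short otherwise. Note that $b/L^2\leqslant Cn^{-c}$, with $c$ depending on $\gamma$.

\emph{Long tours.} With probability tending to one, none of the first $n$ tours is longer than $\sqrt n\log n$. The probability that some $b$ consecutive ones among them include $M$ long tours is at most $n(Cb/L^2)^M$. This tends to zero for a large fixed $M$. Outside these two exceptional events, the contribution of long tours to $\mathbf v$ has squared norm at most
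\[
M\sum_{i\leqslant n}\tau_i\min\{\tau_i,b\}\,\one\{L<\tau_i\leqslant\sqrt n\log n\}.
\]
This has expectation $O(n\log\log n)$, so it is negligible.

\emph{Short tours.} Assign each short tour entirely to the batch in which it starts. This changes an entry of $\mathbf v$ by at most the lengths of the short tours that cover its two endpoints. A given time is covered by a tour of length $l$ with probability at most $l\,\PP_\nu(\tau=l)/\bar\tau$, and $\EE_\nu[\tau^3;\tau\leqslant L]=O(L)$. The change thus has expected squared norm $O(NL)=O(n)$.

Next replace $Y_i\one\{\tau_i\leqslant L\}$ by its centred version $\tilde Y_i$. The mean removed is $O(1/L)$, so this change has squared norm $O(Nb^2/L^2)=o(n)$. By Lemma~\ref{lem:tour} with $g(v)=\min\{v^2,1\}$,
\[
\EE\tilde Y_1^2=(2\bar\tau\Sigma(f)+o(1))\log L,\qquad\EE\tilde Y_1^4=O(L^2)=O(n).
\]

\emph{The main term.} Let $N'$ be the number of tours that start before time $Nb$. After these changes,
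\[
|\mathbf v|^2=\sum_{i\leqslant N'}\tilde Y_i^2+2\sum_{i\leqslant N'}\tilde Y_iM_i,
\]
where $M_i$ is the sum of the $\tilde Y_{i'}$ with $i'<i$ whose tours start in the same batch as tour $i$. The variable $M_i\one\{i\leqslant N'\}$ is determined before tour $i$ begins. We also have $|M_i|\leqslant\max_{l\leqslant b,\,l<i}|\tilde Y_{i-1}+\dots+\tilde Y_{i-l}|$, so Doob's inequality gives $\EE M_i^2\leqslant4b\,\EE\tilde Y_1^2$. The second sum is therefore a martingale with variance $O(nb\log^2n)$, and it is $o_{\PP}(n\log n)$.

By Chebyshev's inequality, $\sum_{i\leqslant tn}\tilde Y_i^2=tn\,\EE\tilde Y_1^2+O_{\PP}(n)$ for each fixed $t$. Since $N'/n\to1/\bar\tau$ and $\log L/\log n\to\min\{\gamma,1/2\}$, the first claim follows by monotonicity in $t$. The second follows from Theorem~\ref{thm:limit}(ii) and Slutsky's lemma.
\end{proof}

\end{document}
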